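\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Hem}{\mathrm{Hem}}
\newcommand{\lo}{\underline{\omega}}
\newcommand{\up}{\overline{\omega}}
\newcommand{\Q}{\mathcal{Q}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{The exact curse of dimensionality:\\ global optimization with matching guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

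\begin{abstract}
Guarantees for global optimization usually require a number of samples that is exponential in the dimension $d$. We determine the base of this exponential. For \emph{every} class of functions defined by a lower and an upper radial envelope around the global minimizer, we give an explicit number $\Lambda$ such that the minimax number of evaluations is $\Lambda^d$, up to a factor polynomial in $d$ and in the logarithm of the resolution. Under two-sided quadratic growth with condition number $\kappa$, the base is $(\kappa+1)/(2\sqrt\kappa)$, strictly below the base $\sqrt\kappa$ of covering methods. If the function is only known to lie within a factor $K$ of some convex function, the base is exactly $K$, and a basin hopping algorithm attains it. This also confirms the noise threshold conjectured by Mangoubi and Vishnoi.
\end{abstract}

\section{Introduction}
Searching a rugged landscape for its lowest point is a basic task in chemistry, engineering and machine learning. Given a non-convex objective $f$ on $\RR^d$, a local solver $T_f$ and an accuracy $\varepsilon$, we consider the problem
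\begin{equation}\label{eq:problem}
\text{find } \widehat x \text{ such that } F(\widehat x)\le F_{\min}+\varepsilon,\qquad F:=f\circ T_f .
\end{equation}
The function $F$ is the landscape explored by basin hopping \citep{wales}. The choice $T_f=\Id$ gives ordinary black-box optimization.

Proximal basin hopping \citep{lauga}, zeroth-order proximal methods \citep{zhang} and consensus-based optimization \citep{fornasier} come with convergence guarantees when the sample size is large enough. These rest on conditions describing how the objective grows away from its minimizer. \citet{lauga} leave open the dependence of the sample size on the dimension. They also ask whether one could simply keep the best sample, and how the covariance of the samples should be chosen. Behind these questions is a more basic one: \emph{given such growth information, how many evaluations does the best algorithm need?} Covering and packing arguments can leave a gap that is itself exponential in $d$, in which case they cannot even decide whether a class is tractable.

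\paragraph{Contributions.} We close this gap in two settings.
\begin{enumerate}
\item \textbf{Radial envelopes.} Suppose that $\lo(\|x-x_\ast\|)\le F(x)-F_{\min}\le\up(\|x-x_\ast\|)$, with arbitrary nondecreasing $\lo,\up$. Then the optimal number of queries $\Q$ satisfies
\[
\tfrac14\Lambda^d-1\le \Q\le \mathrm{poly}\cdot\Lambda^d ,
\]
where $\Lambda$ is given by the formula \eqref{eq:Lambda}, which does not involve $d$ (Theorem \ref{th:radial}). The upper bound is deterministic and only compares values. The lower bound allows randomization and derivatives of all orders.
\item \textbf{Convex funnels of unknown shape.} Suppose that $g\le F-F_{\min}\le Kg$ for an unknown convex $g$. Then
\[
\tfrac16K^{d-1}-1\le \Q\le \mathrm{poly}\cdot K^{d+2}
\]
(Theorem \ref{th:convex}). The upper bound also holds for the running time. It is attained by a basin hopping algorithm that learns its acceptance rule and its metric.
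\end{enumerate}
A funnel of known ellipsoidal shape and distortion $K$ has base $(K+K^{-1})/2$ by the first result. If the ellipsoid is unknown, the base rises to $K$. Knowing the right covariance is therefore worth an exponential factor.

\paragraph{Summary of theoretical results.}
\begin{itemize}
\item[1.] The main step is geometric (Proposition \ref{prop:two}). Any distribution of candidate minimizers puts mass about $\Lambda^{-d}$ either in one small ball, or near each of two hemispheres of equal radius that face away from each other and are far apart. The isodiametric inequality provides the sharp distance.
\item[2.] One comparison of values rules out one of the two hemispheres (Lemma \ref{lm:separate}). Iterating gives the upper bound. The uniform distribution on a ball is extremal and gives the lower bound.
\item[3.] For convex funnels we bound a hitting probability instead of a mixing time (Lemma \ref{lm:hit}). In this way the distortion of volumes, $K^d$, is paid only once.
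\end{itemize}
Earlier work, including the origin of the tools we use, is discussed in App.~\ref{app:related}.

\section{Structural assumptions on $f$ and the local solver}
Throughout, $d\ge2$, $\BB(c,\rho)$ is the closed Euclidean ball, and $C$ denotes universal constants. Our assumptions bear on $F=f\circ T_f$ only. The solver may be any measurable map, so it may be stopped before reaching a local minimizer. We do not assume that $F$ is continuous.

\begin{assumption}\label{ass:radial}
We are given $R>0$ and nondecreasing functions $\lo\le\up$ from $[0,\infty)$ to $[0,\infty)$ with $\up(0)=0$. There is an unknown $x_\ast\in\BB(0,R)$ such that
\[
(\forall x\in\RR^d)\qquad \lo(\|x-x_\ast\|)\le F(x)-F_{\min}\le\up(\|x-x_\ast\|).
\]
\end{assumption}
Every locally bounded function with a global minimizer has such envelopes. Lipschitz or smoothness conditions provide $\up$. Quadratic growth, or the inverse continuity property of \citet{fornasier}, provides $\lo$. For $\varepsilon\ge0$ define
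\[
r:=\sup\{s:\up(s)\le\varepsilon\},\qquad \psi(s):=\sup\{t:\lo(t)\le\up(s)\}\in[s,+\infty].
\]
We assume $0<r<R$. Every point at distance less than $r$ from $x_\ast$ solves \eqref{eq:problem}. With an exact solver, $F=F_{\min}$ on the whole global basin, so $r$ can be positive even for $\varepsilon=0$. A point within distance $s$ of $x_\ast$ has a strictly lower value than any point at distance more than $\psi(s)$. We set
\begin{equation}\label{eq:Lambda}
\beta(\rho):=\frac1{2\rho}\inf_{s\ge\rho}\Big(\sqrt{\psi(s)^2-\rho^2}-\sqrt{s^2-\rho^2}\Big),
\qquad
\Lambda:=\sup_{r<\rho\le R}\min\Big\{\frac R\rho,\ \sqrt{1+\beta(\rho)^2}\Big\}.
\end{equation}
On a line passing at distance $\rho$ from $x_\ast$, the quantity $2\rho\beta(\rho)$ is the infimal length of a move that is certain to lower $F$. Note that $1\le\Lambda\le R/r$.

The second assumption does not refer to a known geometry.
\begin{assumption}\label{ass:convex}
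We are given $K\ge1$. The function $F$ is measurable on $\Omega:=\BB(0,1)$. There is an unknown convex $1$-Lipschitz function $g:\Omega\to[0,\infty)$, vanishing at some $x_\ast\in\Omega$, such that
\[
(\forall x\in\Omega)\qquad g(x)\le F(x)-F_{\min}\le Kg(x).
\]
\end{assumption}

\paragraph{Cost of an algorithm.} A \emph{query} at $x$ reveals the germ of $F$ at $x$. Two functions that agree near $x$ give the same answer, and the answer contains the value and all existing derivatives. We write $\Q$ for the least $N$ such that some randomized algorithm, making at most $N$ queries, solves \eqref{eq:problem} with probability at least $1/2$ for every $F$ in the class. The value $F_{\min}$ is not given. Our algorithms use values only. Our lower bounds, read with $F=f$, cover any method whose function and derivative evaluations are all counted, including those made inside a local solver.

\section{Proposed methods}
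The proofs of this section are in App.~\ref{app:proofs}.

\subsection{Radial envelopes: eliminating hemispheres.}
We fix
\[
\ell:=\log\frac{2dR}{r},\qquad \eta:=\frac1{9d^2},\qquad \xi:=\frac{\eta r}2,\qquad \rho_0:=r-\xi,\qquad \lambda:=\Big(1+\frac2d\Big)\Lambda .
\]
For a center $m$, a radius $\rho$ and a unit vector $u$, define the thickened hemisphere
\[
\Hem(m,\rho,u):=\big\{v:\ (1-\eta)\rho\le\|v-m\|\le\rho,\ \ \langle v-m,u\rangle\ge-\eta\rho\big\}.
\]
We call the sphere $(m,\rho)$ \emph{$q$-balanced} for a measure $\pi$ if $\pi(\Hem(m,\rho,u))\ge q$ for every unit vector $u$. The next statement is purely geometric, and uses only that $1\le\Lambda\le R/r$.

\begin{proposition}\label{prop:two}
There is a universal constant $C$ such that the following holds with $q:=(Cd^{10}\ell^4\Lambda^d)^{-1}$. For every finitely supported probability measure $\pi$ on $\BB(0,R)$, at least one of these statements is true:
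\begin{itemize}
\item[(i)] some ball of radius $\rho_0$ has mass at least $q$;
\item[(ii)] there are two $q$-balanced spheres $(m_+,\rho)$ and $(m_-,\rho)$ with $\rho>\rho_0$ and $\|m_+-m_-\|\ge2\rho\sqrt{\lambda^2-1}$.
\end{itemize}
\end{proposition}

In case (ii), two points on the line through the centers distinguish the two outer hemispheres.

\begin{lemma}\label{lm:separate}
Suppose that Assumption \ref{ass:radial} and statement (ii) hold, and let $u:=(m_+-m_-)/\|m_+-m_-\|$. There are points $x_+,x_-$, depending only on $\rho$, $m_\pm$ and the given data, such that for either choice of sign,
\[
\mathrm{dist}\big(x_\ast,\Hem(m_\pm,\rho,\pm u)\big)<\xi\quad\Longrightarrow\quad F(x_\pm)<F(x_\mp).
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Hemisphere elimination}\label{alg:hem}
\begin{algorithmic}[1]
\Require $\lo,\up,R,\varepsilon$
\State $U\gets$ a maximal subset of $\BB(0,R)$ with pairwise distances at least $\xi$
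\While{$U\ne\varnothing$}
  \State $\pi\gets$ the uniform distribution on $U$
  \If{$\pi(\BB(m,\rho_0))\ge q$ for some $m$}
     \State evaluate $F(m)$ and remove $\BB(m,\rho_0)$ from $U$
  \Else
     \State take $\rho,m_\pm$ from Proposition \ref{prop:two} and $u,x_\pm$ from Lemma \ref{lm:separate}
     \State remove from $U$ the set $\Hem(m_+,\rho,u)$ if $F(x_+)\ge F(x_-)$, and the set $\Hem(m_-,\rho,-u)$ otherwise
  \EndIf
\EndWhile
\State \Return the evaluated point with the lowest value
\end{algorithmic}
\end{algorithm}

\begin{theorem}{\textbf{Exact complexity under radial envelopes.}}\label{th:radial}
For every class defined by Assumption \ref{ass:radial},
\[
\tfrac14\Lambda^d-1\ \le\ \Q\ \le\ C\,d^{11}\log^5\!\Big(\frac{2dR}r\Big)\,\Lambda^d .
\]
Algorithm \ref{alg:hem} always solves \eqref{eq:problem} within the upper bound. The lower bound holds even if $F_{\min}$ is known.
\end{theorem}

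Consequently, a sequence of such classes with $\log(R/r)$ polynomial in $d$ has polynomial query complexity if and only if $\Lambda=1+O(\log d/d)$. The most familiar case has a closed form.

\begin{corollary}\label{cor:quad}
Let $a>0$, $\kappa\ge1$, and consider the class $a\|x-x_\ast\|^2\le F(x)-F_{\min}\le\kappa a\|x-x_\ast\|^2$ with $\|x_\ast\|\le R$. For $0<\varepsilon<aR^2$,
\[
\Lambda=\frac{\kappa+1}{2\sqrt\kappa}.
\]
If $\log(aR^2/\varepsilon)$ is polynomial in $d$, then polynomially many queries suffice if and only if $\kappa=1+O(\sqrt{\log d/d})$.
\end{corollary}

\begin{remark}\label{rem:best}
Hopping from the best point found so far is exponentially suboptimal on this class. Let $K=\sqrt\kappa>1$, $\|x_\ast\|=1$, and $F(x)=\min\{K\|x-x_\ast\|,1+\|x\|\}^2$. The only points other than $0$ that are as good as $0$ are those of $\BB(x_\ast,1/K)$. A rotation-invariant hop from $0$ lands there with probability at most $K^{1-d}$ (Fact \ref{f:cap}). The base of this method is thus at least $K$, while the optimal base is $(K+K^{-1})/2$.
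\end{remark}

\subsection{Convex funnels: self-tuned basin hopping.}
We now work under Assumption \ref{ass:convex}, with $0<\varepsilon\le1$. The algorithm receives a target value $\tau$, which we later find by bisection. Set
\begin{gather*}
\varrho:=\frac{\varepsilon}{2K},\quad J:=\lceil2d\log(1/\varrho)\rceil,\quad L:=\lceil d\log_2(2/\varrho)\rceil,\quad I:=J(2L+1)+1,\\
\delta:=\frac1{48d^3K},\quad N_0:=\lceil192d^2/\delta\rceil,\quad p_0:=\frac1{100N_0^2J^3K^d},\quad M:=\Big\lceil\frac{\log(20I)}{p_0}\Big\rceil .
\end{gather*}
Let $\nu$ be the uniform probability on $\Omega$ and $t_j:=\tau+\varepsilon(1+1/d)^{J-j}$. Let $S_0:=\Omega$ and $S_j:=\{x\in\Omega:F(x)\le t_j\}$ for $1\le j\le J$. The \emph{level} of $x$ is the largest $j$ with $x\in S_j$. Each level carries a weight $w_j\ge1$, an invertible matrix $B_j$ and possibly an anchor point $a_j$. We write $w(x)$ for the weight of the level of $x$.

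An \emph{excursion} starts from a point drawn from $\nu$. At each step, from the current point $x$, it does one of the following with probability $1/2$ each.
\begin{itemize}
\item \emph{Hop.} Draw $j$ uniformly in $\{0,\dots,J-1\}$ and $V$ uniformly in $[-1,1]^d$, and let $y=x+\delta B_jV$. If $y\in\Omega$, move to $y$ with probability $\min\{1,w(y)/w(x)\}$. Otherwise stay at $x$.
\item \emph{Stop} with probability $1/w(x)$. Otherwise stay at $x$.
\end{itemize}
Each time step, including time $0$, counts as a visit to the current point.

\begin{algorithm}[H]
\caption{Self-tuned basin hopping}\label{alg:bh}
\begin{algorithmic}[1]
\Require $K,\varepsilon,\tau$
\State $w_j\gets2^L$, $B_j\gets\varrho\,\Id$, and $a_j$ undefined, for $0\le j\le J$
\For{each of $I$ rounds}
\State run $M$ independent excursions in turn, ending the round at the first visit $x$ where a rule applies:
\State \quad(a) if $x\in S_J$: \Return $x$
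\State \quad(b) else if $x\in S_j$ and $a_j$ is undefined, for some $j$: $a_j\gets x$
\State \quad(c) else if $x\in S_j$ and $|(B_j^{-1}(x-a_j))_i|>2$, for some $j,i$: replace column $i$ of $B_j$ by $x-a_j$
\State \quad(d) else if the level $j$ of $x$ has had more than $80JIM$ visits in this round: $w_j\gets\max\{1,w_j/2\}$
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

Rules (b) and (c) learn the metric, and rule (d) learns the acceptance probabilities. We call the weights \emph{safe} if $w_j\nu(S_j)\ge1$ for all $j$. We call a point \emph{new} if one of (a), (b), (c) applies to it. The next two lemmas concern one complete excursion, run with the parameters held at the start of a round. The first shows that rule (d) is unlikely to make the weights unsafe. The second shows that safe weights lead to progress.

\begin{lemma}\label{lm:occ}
The expected number of visits of an excursion to level $j$ is at most $2w_j\nu(S_j)$.
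\end{lemma}

\begin{lemma}\label{lm:hit}
Suppose that Assumption \ref{ass:convex} holds, that $\tau\ge F_{\min}$, and that the weights are safe. Then an excursion visits a new point with probability at least $p_0$.
\end{lemma}

\begin{theorem}{\textbf{Exact complexity of convex funnels.}}\label{th:convex}
For the class defined by Assumption \ref{ass:convex} and $0<\varepsilon\le1/(dK^2)$,
\[
\tfrac16K^{d-1}-1\ \le\ \Q\ \le\ K^{d+2}\Big(d\log\frac{2K}\varepsilon\Big)^{C}.
\]
For every $0<\varepsilon\le1$, Algorithm \ref{alg:bh} with bisection on $\tau$ meets the upper bound, both in evaluations and in real arithmetic operations. The lower bound holds even if $F_{\min}$ is known and $g^2$ is a quadratic polynomial.
\end{theorem}

A relative error $\alpha$ on a convex function corresponds to $K=(1+\alpha)/(1-\alpha)$. Hence inverse-polynomial accuracy can be reached in polynomial time if and only if $\alpha=O(\log d/d)$. \citet[Section 1.1]{mangoubi} gave a polynomial algorithm for $\alpha=\widetilde O(1/d)$ and posed the necessity of this condition as an open problem.

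\section{Worked examples}
Table \ref{tab} evaluates \eqref{eq:Lambda} on standard classes. The computations are in App.~\ref{app:examples}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Class & $\lo(s)$ & $\up(s)$ & $\Lambda$\\
\midrule
1. No growth information & $0$ & any & $R/r$\\
2. Two-sided growth of order $\gamma>0$ & $as^\gamma$ & $a(Ks)^\gamma$ & $\min\{R/r,\ (K+K^{-1})/2\}$\\
3. Cone with additive error & $(s-\Delta)_+$ & $s$ & $\min\{R/\varepsilon,\ \sqrt{1+\Delta^2/(4\varepsilon^2)}\}$\\
4. Lipschitz, local quadratic growth, gap $0<\mu<D^2$ & $\min\{s^2,\mu\}$ & $Ds$ & $(1+o(1))\,D/(2\sqrt\varepsilon)$ as $\varepsilon\to0$\\
5. Bowl with bounded ripples & $s^2$ & $\min\{\kappa s^2,s^2+\Delta\}$ & $1$\\
\bottomrule
\end{tabular}
\caption{The base of the curse of dimensionality.}\label{tab}
\end{table}

\paragraph{The Rastrigin function.} The function $\|x\|^2+10\sum_i(1-\cos2\pi x_i)$, a benchmark of \citet{lauga}, has quadratic growth with $\kappa=1+20\pi^2$. By Corollary \ref{cor:quad}, an analysis that uses only this property cannot guarantee accuracy $\varepsilon<R^2$ with fewer than $7^d/4-1$ evaluations, whatever the algorithm. The same function, arbitrarily rotated and shifted, also belongs to class 5 with $\Delta=20d$. That class is tractable because the ripples become negligible far from $x_\ast$.

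\section{Conclusion, limitations and broader impact}
\paragraph{Conclusion.} We determined the exponential cost of global optimization for all radial growth conditions and for convex funnels. On these classes, derivatives do not improve the base. Basin hopping attains the optimal base on convex funnels of unknown shape.

\paragraph{Limitations.} Algorithm \ref{alg:hem} is economical in queries only, since it manipulates an exponentially large set of candidates. We do not know whether running time $\Lambda^d$ times a polynomial is possible. It also needs to know the envelopes, and may query far outside $\BB(0,R)$. The polynomial factors in both theorems are large, and we report no experiments. The bounds are worst-case bounds, and further structure such as separability can make a problem easier. We do not determine the base achieved by proximal basin hopping in its original form.

\paragraph{Broader impact.} Formula \eqref{eq:Lambda} lets one check whether a set of growth assumptions can support a useful guarantee in high dimension before analyzing any particular algorithm.

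\appendix
\section{Related works}\label{app:related}

\paragraph{Global optimization under growth conditions.} The rate $(R/r)^d$ for Lipschitz functions is classical \citep{nemirovski}. Finer upper bounds use packing numbers of near-optimal sets \citep{munos,bouttier}. Under quadratic growth these amount to filling a ball with balls $\sqrt\kappa$ times smaller, which gives a base of at least $\sqrt\kappa$. The analyses of \citet{fornasier}, \citet{zhang} and \citet{lauga} concern particular algorithms. \citet{bonandin} show that separability reduces the dependence on the dimension. To our knowledge, neither formula \eqref{eq:Lambda} nor the base in Corollary \ref{cor:quad} has appeared before.

\paragraph{Search with imprecise distances.} Algorithm \ref{alg:hem} is a generalized binary search \citep{dasgupta}. Its closest relative is due to \citet{kazemi}, who eliminate candidates using distance comparisons that are reliable only beyond a given ratio. Their bounds are powers of a doubling constant. \citet{moran} characterize the limiting error of reconstruction from approximate distances. Our dichotomy between a heavy ball and two separated heavy sets is in the spirit of the ring separators of \citet{indyk}. Lemma \ref{lm:balanced} is a measure version of the fact that a smallest enclosing ball has a contact point in every closed hemisphere \citep[see][]{badoiu}. The new ingredient is the sharp relation between mass and separation in Proposition \ref{prop:two}.

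\paragraph{Approximately convex functions.} Random walks were applied to such functions by \citet{applegate}, \citet{belloni} and \citet{mangoubi}. The mixing bound of \citet[Theorem 4]{belloni} grows as the sixth power of the distortion of the density. \citet{singer} proved lower bounds for additive and relative errors by hiding a random direction, and both of our lower bounds use this idea. \citet{li} found the polynomial threshold for additive errors up to logarithmic factors. The scales $1/d$ and $1/\sqrt d$ thus already appear in these works, but the exponential rates are not determined there.

\paragraph{Flat-histogram methods.} Weights inversely proportional to the volume of sublevel sets were proposed by \citet{hesselbo}. Tuning weights from visit counts goes back to \citet{berg} and \citet{wang}, and \citet{zhan} combined multicanonical weights with basin hopping. Rule (c) is the barycentric spanner update of \citet{awerbuch}. The proof of Lemma \ref{lm:hit} is a random path bound on an effective resistance \citep[Chapter 2]{lyons}.

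\section{Preliminary results}
We use the following classical facts.

\begin{fact}[Isodiametric inequality]\label{f:iso}
A Borel set whose volume exceeds $\vol\,\BB(0,t)$ contains two points at distance more than $2t$ \citep[Section 2.2]{evans}.
\end{fact}

\begin{fact}\label{f:cap}
If $u$ is uniform on the unit sphere, $\theta$ is a unit vector and $0<s<1$, then $\mathbb P(1-\langle u,\theta\rangle^2\le s^2)\le s^{d-1}$.
\end{fact}
Indeed, each of the two solid caps lies in a half-ball of radius $s$ with the same base, and surface area is monotone on convex bodies.

\begin{fact}\label{f:convex}
Let $G$ be a convex body with centroid $z$. Then $G-G\subset(d+1)(G-z)$. If a linear form maps $G$ onto an interval of length $W$, then the preimage of any interval of length $t$ contains at most a fraction $dt/W$ of the volume of $G$.
\end{fact}
The first claim follows from Minkowski's inclusion $z-G\subset d(G-z)$ \citep{bonnesen}. The second holds because $G$ contains the two cones joining its largest section to points where the form is extremal.

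\begin{fact}[Displacement interpolation]\label{f:ot}
Two compactly supported probability densities bounded by a constant $D$ admit a coupling $(Y_0,Y_1)$ such that, for each $t\in[0,1]$, the point $(1-t)Y_0+tY_1$ has a density bounded by $D$. See \citet{mccann} and \citet[Section 7.3]{santambrogio}.
\end{fact}

\section{Proofs of Section 3: Proposed methods}\label{app:proofs}

\subsection{Proofs for radial envelopes}
We first find a radius at which the centers of heavy balls fill a large volume. We then extract a balanced sphere from each heavy ball.

\begin{lemma}\label{lm:volume}
Let $0<p\le1/12$, $A:=d\log(1/p)$ and $T:=\log(3AR/\rho_0)$. Let $\pi$ be a finitely supported probability measure on $\BB(0,R)$ for which every ball of radius $\rho_0$ has mass less than $p$. Then, for some $P\in[\rho_0,3AR]$,
\[
\vol\{c:\pi(\BB(c,P))\ge2p\}\ge\frac{\vol\,\BB(0,P)}{170\,pAT}.
\]
\end{lemma}
\begin{proof}
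Let $\varphi(z):=\exp(-A(\|z\|-1)_+)$ and $H_s(c):=\int\varphi((c-v)/s)\,\pi(dv)$. Since $e^{-A/d}=p$,
\begin{equation}\label{eq:soft}
\pi(\BB(c,s))\le H_s(c)\le\pi\big(\BB(c,(1+1/d)s)\big)+p .
\end{equation}
Draw $X\sim\pi$ and, independently, $W$ uniform in $\BB(0,1)$. Consider the locally Lipschitz random function
\[
\Phi(t):=H_{e^t}(X+e^tW)=\int\varphi\big(W+e^{-t}(X-v)\big)\,\pi(dv)
\]
for $e^t$ between $s_0:=\rho_0/(1+1/d)$ and $s_1:=2AR$. This interval of $t$ has length at most $T$. At its left end, $\Phi<2p$ by \eqref{eq:soft}. At its right end, the argument of $\varphi$ has norm at most $1+1/A$, so $\Phi\ge1/e>4p$.

We now bound the speed of $\Phi$. The point $z=W+e^{-t}(X-v)$ moves at speed $\|z-W\|\le\|z\|+1$. Hence $|\frac{d}{dt}\varphi(z)|\le A(\|z\|+1)\varphi(z)$ for almost every $t$. This is at most $3A\varphi(z)$ if $\|z\|\le2$, and at most $3Ae^{-A}\le3Ap$ otherwise. Thus $|\Phi'|\le3A(\Phi+p)$, which is at most $15Ap$ when $\Phi\le4p$. It follows that $\Phi$ spends a time at least $1/(15A)$ in $[3p,4p]$. By Fubini's theorem, there is $s\in[s_0,s_1]$ with
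\[
\mathbb P\big(3p\le H_s(X+sW)\le4p\big)\ge\frac1{15AT}.
\]
The density of $X+sW$ at $c$ is $\pi(\BB(c,s))/\vol\,\BB(0,s)$. By \eqref{eq:soft}, it is at most $4p/\vol\,\BB(0,s)$ wherever $H_s(c)\le4p$. Therefore
\[
\vol\{c:H_s(c)\ge3p\}\ge\frac{\vol\,\BB(0,s)}{60\,pAT}.
\]
Take $P:=(1+1/d)s$. We conclude with \eqref{eq:soft} and $60(1+1/d)^d\le170$.
\end{proof}

\begin{lemma}\label{lm:balanced}
Let $\sigma$ be a finitely supported measure on $\BB(c,P)$, and let $\Theta(\rho):=\max_m\sigma(\BB(m,\rho))$.
\begin{itemize}
\item[(a)] If $m$ attains $\Theta(\rho)$, then $(m,\rho)$ is $\big(\Theta(\rho)-\Theta((1-\eta^2/4)\rho)\big)$-balanced for $\sigma$.
\item[(b)] If $(m,\rho)$ is $q'$-balanced for $\sigma$ with $q'>0$, then $(1-3\eta)(\rho^2+\|m-c\|^2)\le P^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix a unit vector $u$ and let $m':=m-\eta\rho u/2$. Let $v\in\BB(m,\rho)\setminus\Hem(m,\rho,u)$. If $\|v-m\|<(1-\eta)\rho$, then $\|v-m'\|\le(1-\eta/2)\rho$. Otherwise $\langle v-m,u\rangle<-\eta\rho$, and
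\[
\|v-m'\|^2\le\rho^2-\eta^2\rho^2+\eta^2\rho^2/4\le(1-\eta^2/4)^2\rho^2 .
\]
In both cases $v\in\BB(m',(1-\eta^2/4)\rho)$. This ball has mass at most $\Theta((1-\eta^2/4)\rho)$, which proves the claim.

(b) Write $m-c=zu$ with $z\ge0$ and $\|u\|=1$. Some $v\in\Hem(m,\rho,u)$ lies in $\BB(c,P)$. Hence
\[
P^2\ge\|v-c\|^2\ge(1-2\eta)\rho^2-2\eta\rho z+z^2\ge(1-3\eta)(\rho^2+z^2).\qedhere
\]
\end{proof}

\paragraph{Proof of Proposition \ref{prop:two}.}
\begin{proof}
Let $p:=(C_0d^6\ell^3\Lambda^d)^{-1}$, where $C_0\ge12$ is a universal constant fixed below. Let $A,T$ be as in Lemma \ref{lm:volume}, and let $n:=\lceil4T/\eta^2\rceil$. Put $C_1:=6+\log C_0$. Using $\ell\ge\max\{1,\log d,\log\Lambda\}$ and $\rho_0\ge r/2$, we get
\[
A\le C_1d^2\ell,\qquad T\le(3+\log(6C_1))\ell\le C_1\ell,\qquad n\le325\,C_1d^4\ell .
\]
Also $\lambda^d\le e^2\Lambda^d$. Since $C_1^3/C_0\to0$ as $C_0\to\infty$, we can fix $C_0$ so that
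\begin{equation}\label{eq:choice}
340\,pATn\,\lambda^d\le1 .
\end{equation}
With $C:=325\,C_0C_1$ we have $q\le p/n$.

Suppose that (i) fails. Then every ball of radius $\rho_0$ has mass less than $p$. Let $P$ be given by Lemma \ref{lm:volume}, and let $\mathcal C:=\{c:\pi(\BB(c,P))\ge2p\}$. Define $\rho_k:=\rho_0(1-\eta^2/4)^{-k}$, so that $\rho_n\ge\rho_0e^T\ge P$. Set $\widehat P:=P/\sqrt{1-3\eta}$.

For $c\in\mathcal C$, apply Lemma \ref{lm:balanced} to the restriction $\sigma$ of $\pi$ to $\BB(c,P)$. We have $\Theta(\rho_0)<p$ and $\Theta(\rho_n)\ge2p$. So $\Theta(\rho_k)-\Theta(\rho_{k-1})\ge p/n$ for some $k\in\{1,\dots,n\}$, and we let $k(c)$ be the first such index. We obtain a sphere $(m(c),\rho_{k(c)})$ that is $q$-balanced for $\sigma$, hence for $\pi$, and satisfies
\[
\rho_{k(c)}^2+\|m(c)-c\|^2\le\widehat P^2 .
\]
The map $c\mapsto k(c)$ is measurable, because it depends only on which atoms of $\pi$ lie in $\BB(c,P)$.

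Since $3\eta\le1/(2d)$, we have $\vol\,\BB(0,\widehat P)<2\,\vol\,\BB(0,P)$. By the pigeonhole principle and \eqref{eq:choice}, some index $k$ satisfies
\[
\vol\{c\in\mathcal C:k(c)=k\}\ge\frac{\vol\,\BB(0,P)}{170\,pATn}\ge2\lambda^d\,\vol\,\BB(0,P)>\vol\,\BB(0,\lambda\widehat P).
\]
By Fact \ref{f:iso}, this set contains two points $c_\pm$ with $\|c_+-c_-\|>2\lambda\widehat P$. Let $\rho:=\rho_k$ and $m_\pm:=m(c_\pm)$. Then
\[
\|m_+-m_-\|\ge2\lambda\widehat P-2\sqrt{\widehat P^2-\rho^2}\ge2\rho\sqrt{\lambda^2-1}.
\]
The last step is the Cauchy--Schwarz inequality for the vectors $(\rho,(\widehat P^2-\rho^2)^{1/2})$ and $((\lambda^2-1)^{1/2},1)$.
\end{proof}

\paragraph{Proof of Lemma \ref{lm:separate}.}
\begin{proof}
Let $b:=\|m_+-m_-\|/2$ and $\hat\rho:=\rho+\xi$. Then $\hat\rho>r$, $\xi\le\eta\rho$, and $\rho^2+b^2\ge\lambda^2\rho^2$. One of $m_\pm$ has norm at least $b$, so Lemma \ref{lm:balanced}(b), applied to $\pi$ on $\BB(0,R)$, gives $R\ge\sqrt{1-3\eta}\,\lambda\rho$. Therefore
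\[
\min\Big\{\frac R{\hat\rho},\ \sqrt{1+b^2/\hat\rho^2}\Big\}\ge\frac{\sqrt{1-3\eta}}{1+\eta}\,\lambda\ge(1-4\eta)\Big(1+\frac2d\Big)\Lambda\ge\Lambda+\frac1d .
\]
In particular $\hat\rho\in(r,R]$ and $R/\hat\rho>\Lambda$. The definition of $\Lambda$ then forces $\sqrt{1+\beta(\hat\rho)^2}\le\Lambda$. As $t\mapsto\sqrt{1+t^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, we get $b/\hat\rho\ge\beta(\hat\rho)+1/d$. By the definition of $\beta$, there is $\alpha_0\ge0$ such that $s:=\sqrt{\hat\rho^2+\alpha_0^2}$ satisfies
\begin{equation}\label{eq:alpha}
\sqrt{\psi(s)^2-\hat\rho^2}<\alpha_0+2b-\frac{4\hat\rho}{3d}.
\end{equation}
Set $\alpha:=(\alpha_0-3\eta\hat\rho)_+$ and $x_\pm:=m_\pm\pm\alpha u$.

By symmetry it suffices to treat the sign $+$. If $x_\ast$ is within $\xi$ of $\Hem(m_+,\rho,u)$, then
\[
(1-3\eta)\hat\rho\le\|x_\ast-m_+\|\le\hat\rho,\qquad\langle x_\ast-m_+,u\rangle\ge-3\eta\hat\rho .
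\]
This gives $\|x_\ast-x_+\|^2\le\hat\rho^2+6\eta\hat\rho\alpha+\alpha^2\le s^2$. Next, $x_-=m_+-\zeta u$ with $\zeta:=\alpha+2b$, so
\[
\|x_\ast-x_-\|^2-\hat\rho^2\ge\zeta^2-6\eta\hat\rho\zeta-6\eta\hat\rho^2\ge(\zeta-3\eta\hat\rho)^2-9\eta\hat\rho^2=(\zeta-3\eta\hat\rho)^2-(\hat\rho/d)^2 .
\]
By \eqref{eq:alpha} and $6\eta\le1/(3d)$,
\[
\zeta-3\eta\hat\rho\ge\alpha_0+2b-6\eta\hat\rho>\sqrt{\psi(s)^2-\hat\rho^2}+\hat\rho/d .
\]
Hence $\|x_\ast-x_-\|>\psi(s)$, and
\[
F(x_+)-F_{\min}\le\up(s)<\lo(\|x_\ast-x_-\|)\le F(x_-)-F_{\min}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem \ref{th:radial}.}
\begin{proof}
\emph{Upper bound.} Comparing volumes shows that initially $|U|\le(3R/\xi)^d$, so $\log|U|\le Cd\ell$. Each iteration uses at most two evaluations and removes at least a fraction $q$ of $U$. Thus $U$ is empty after at most $1+Cd\ell/q$ iterations, which is the announced cost.

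By maximality, some $v$ in the initial set satisfies $\|v-x_\ast\|<\xi$. By Lemma \ref{lm:separate}, $v$ is never removed with a hemisphere. So it is removed with a ball $\BB(m,\rho_0)$. Then $\|m-x_\ast\|<r$, and the evaluated point $m$ satisfies $F(m)\le F_{\min}+\varepsilon$.

\emph{Lower bound.} We may assume $\Lambda>1$. Take $\rho\in(r,R]$ such that $\lambda_0:=\min\{R/\rho,\sqrt{1+\beta(\rho)^2}\}>1$. Set $a:=\lambda_0\rho\le R$ and $b:=\sqrt{a^2-\rho^2}\in(0,\rho\beta(\rho)]$. Define
\[
\alpha(x):=(\|x\|-b)_+,\qquad s(x):=\sqrt{\rho^2+\alpha(x)^2},\qquad S(x):=\sqrt{\rho^2+(\alpha(x)+2b)^2}.
\]
The inequality $b\le\rho\beta(\rho)$ gives $S(x)\le\psi(s(x))$. Let $F_\circ(x):=\up(s(x))$. Since $\rho>r$, we have $F_\circ>\varepsilon$ everywhere. For $v\in\BB(0,a)$ let
\[
F_v(x):=\max\big\{\lo(\|x-v\|),\ \min\{F_\circ(x),\up(\|x-v\|)\}\big\}.
\]
This function satisfies Assumption \ref{ass:radial} with $x_\ast=v$ and $F_{\min}=0$.

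Say that $x$ \emph{misses} $v$ if $s(x)<\|x-v\|<S(x)$. This condition is open in $x$, and it implies $\lo(\|x-v\|)\le F_\circ(x)\le\up(\|x-v\|)$. So $F_v$ and $F_\circ$ have the same germ at every point that misses $v$.

Fix $x$, and write $x=t\theta$ with $t\ge0$ and $\|\theta\|=1$. We claim that the points $v\in\BB(0,a)$ not missed by $x$ lie in two balls of radius $\rho$.
\begin{itemize}
\item Suppose $\|x-v\|\le s(x)$. If $t\le b$, then $v\in\BB(x,\rho)$. If $t>b$, then with $\alpha=t-b$,
\[
\|v-b\theta\|^2=\frac\alpha t\|v\|^2+\frac bt\|v-x\|^2-b\alpha\le\frac\alpha t(\rho^2+b^2)+\frac bt(\rho^2+\alpha^2)-b\alpha=\rho^2 .
\]
\item Suppose $\|x-v\|\ge S(x)$. Since $S(0)>a$, we have $t>0$. Since $S(x)^2\ge\rho^2+(t+b)^2=a^2+t^2+2tb$, we get $\langle v,\theta\rangle\le-b$. Hence $\|v+b\theta\|^2\le a^2-b^2=\rho^2$.
\end{itemize}
Thus, for $v$ uniform in $\BB(0,a)$, a fixed point fails to miss $v$ with probability at most $2\lambda_0^{-d}$.

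Consider an algorithm with at most $N$ queries. Fix its random seed and run it on $F_\circ$. Its queries and output form at most $N+1$ points that do not depend on $v$. If they all miss $v$, the run on $F_v$ is identical and its output has value greater than $\varepsilon$. The success probability, averaged over $v$ and the seed, is therefore at most $2(N+1)\lambda_0^{-d}$. This forces $N\ge\lambda_0^d/4-1$. We conclude by taking the supremum over $\rho$.
\end{proof}

\subsection{Proofs for convex funnels}
Let $k(x,dy)$ be the law of the proposal $y$. It has a symmetric density. On $\Omega\times\Omega$ define the symmetric measure
\[
\chi(dx,dy):=\min\{w(x),w(y)\}\,\nu(dx)\,k(x,dy).
\]
Let $\mathsf P$ be the sub-Markov transition operator of an excursion, and let $\langle\phi,\phi'\rangle_w:=\int\phi\phi'w\,d\nu$. The definition of an excursion gives, for bounded measurable $\phi,\phi'$,
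\begin{equation}\label{eq:form}
\langle(\Id-\mathsf P)\phi,\phi'\rangle_w=\frac14\iint(\phi(x)-\phi(y))(\phi'(x)-\phi'(y))\,d\chi+\frac12\int\phi\phi'\,d\nu .
\end{equation}
In particular $\mathsf P$ is self-adjoint, and $\int\phi\,d\nu=2\langle(\Id-\mathsf P)\phi,1\rangle_w$.

\paragraph{Proof of Lemma \ref{lm:occ}.}
\begin{proof}
Let $\phi$ be the indicator of level $j$. The expected number of visits before time $n$ is
\[
\sum_{t<n}\int\mathsf P^t\phi\,d\nu=2\langle\phi-\mathsf P^n\phi,1\rangle_w\le2\langle\phi,1\rangle_w\le2w_j\nu(S_j).
\]
Let $n\to\infty$.
\end{proof}

When $\tau\ge F_{\min}$, we use the nested convex bodies $G_j:=\{x\in\Omega:F_{\min}+Kg(x)\le t_j\}$. Since $g\le2$ and $t_0\ge\tau+2K$, we have $G_0=\Omega$. Convexity gives $g(x_\ast+t(x-x_\ast))\le tg(x)$ for $t\in[0,1]$. Taking $t=1/K$, $t=(1+1/d)^{-1}$ and $t=\varrho$ respectively, we obtain
\begin{equation}\label{eq:G}
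G_j\subset S_j\subset x_\ast+K(G_j-x_\ast),\qquad \nu(G_{j+1})\ge\nu(G_j)/3,\qquad G_J\supset x_\ast+\varrho(\Omega-x_\ast).
\end{equation}
So every $S_j$ contains a ball of radius $\varrho$. It follows that the initial weights are safe, and that at all times the columns of $B_j$ belong to $S_j-S_j\subset K(G_j-G_j)$.

\paragraph{Proof of Lemma \ref{lm:hit}.}
\begin{proof}
Let $\mathcal N$ be the set of new points. Let $h(x)$ be the probability that an excursion started at $x$ visits $\mathcal N$, and let $p:=\int h\,d\nu$. We have $h=1$ on $\mathcal N$ and $h=\mathsf Ph$ elsewhere. Hence $p=2\langle(\Id-\mathsf P)h,1\rangle_w=2\langle(\Id-\mathsf P)h,h\rangle_w$, and \eqref{eq:form} yields
\begin{equation}\label{eq:energy}
\iint(h(x)-h(y))^2\,d\chi\le2p .
\end{equation}

\emph{A chain of sets ending in $\mathcal N$.} Let $j_\ast$ be the first index with $\nu(G_{j_\ast}\setminus\mathcal N)\le\nu(G_{j_\ast})/24$. It exists because $G_J\subset\mathcal N$. Put $G'_{j_\ast}:=G_{j_\ast}\cap\mathcal N$. For $j<j_\ast$, let $z_j$ be the centroid of $G_j$ and put
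\[
G_j':=z_j+\Big(1-\frac1{24d}\Big)(G_j-z_j).
\]
In all cases $\nu(G_j\setminus G_j')\le\nu(G_j)/24$. Let $E_0:=G_0'$ and $E_j:=G_{j-1}'\cap G_j'$ for $1\le j\le j_\ast$. By \eqref{eq:G}, $\nu(E_j)\ge(\frac13-\frac1{12})\nu(G_{j-1})$ for $j\ge1$. So for $j<j_\ast$, both $E_j$ and $E_{j+1}$ are subsets of $G_j'$ of measure at least $\nu(G_j)/4$. Let $h_j$ be the average of $h$ over $E_j$. Then $h_0\le2p$ and $h_{j_\ast}=1$.

\emph{The metric is accurate before $j_\ast$.} Fix $j<j_\ast$ and let $\Pi:=B_j[-1,1]^d$. More than a fraction $1/24$ of $G_j$ is not new. So $a_j$ is defined and this part of $G_j$ lies in $a_j+2\Pi$. Applying Fact \ref{f:convex} to each coordinate of $B_j^{-1}x$ gives $G_j-G_j\subset96d\,\Pi$. In the other direction, $\Pi\subset dK(G_j-G_j)\subset2d^2K(G_j-z_j)$. By the choice of $\delta$, this implies $G_j'+\delta\Pi\subset G_j$.

\emph{Comparing $h_j$ and $h_{j+1}$.} Couple the uniform laws on $E_j$ and $E_{j+1}$ as in Fact \ref{f:ot}, and let $X_i:=Y_0+\frac i{N_0}(Y_1-Y_0)$ for $0\le i\le N_0$. Each $X_i$ lies in $G_j'$ and has density at most $4/\nu(G_j)$ with respect to $\nu$. Moreover $X_{i+1}-X_i\in\frac\delta{2d}\Pi$.

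Given $(Y_0,Y_1)$, draw $Z_i$ uniformly in $X_i+(1-\frac1{2d})\delta\Pi$. Let $X$ be either $X_i$ or $X_{i+1}$. The set in which $Z_i$ is drawn lies in $X+\delta\Pi$ and has at least half its volume. So the conditional law of $Z_i$ is at most $2J\,k(X,\cdot)$. Both $X$ and $Z_i$ lie in $G_j$. Points of $G_j$ have level at least $j$, so safety and \eqref{eq:G} give
\[
w\ge\frac1{\nu(S_j)}\ge\frac1{K^d\nu(G_j)}\quad\text{on }G_j .
\]
The law of $(X,Z_i)$ is therefore at most $8JK^d\chi$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\mathbb E|h(X)-h(Z_i)|\le4\sqrt{JK^dp}$. Summing along $X_0,Z_0,X_1,\dots,X_{N_0}$ gives $|h_{j+1}-h_j|\le8N_0\sqrt{JK^dp}$.

Finally, summing over $j<j_\ast$,
\[
1\le2p+8N_0J\sqrt{JK^dp}\le10N_0J\sqrt{JK^dp},
\]
which is the inequality $p\ge p_0$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:convex}.}
\begin{proof}
\emph{Upper bound.} Whatever $\tau$ is, a round has at most $80J^2IM+1$ steps. Each step uses at most one evaluation and a number of operations polynomial in $d$ and $J$. So one run of Algorithm \ref{alg:bh} has a cost of the announced form.

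Let $\tau\ge F_{\min}$, and consider a round that starts with safe weights. Draw its $M$ excursions in full, although the algorithm may read only part of them. We consider two bad events.
\begin{itemize}
\item Some level $j<J$ with $w_j\nu(S_j)<2$ gets more than $80JIM$ visits. By Lemma \ref{lm:occ}, Markov's inequality and a union bound, this has probability at most $1/(20I)$.
\item No excursion visits a new point. By Lemma \ref{lm:hit}, this has probability at most $e^{-p_0M}\le1/(20I)$.
\end{itemize}
If neither occurs, one of the rules (a)--(d) is applied and the weights stay safe. With probability at least $9/10$, this is the case in every round.

On this event, fix a level $j<J$. Rule (b) is applied to it at most once. Rule (d) is applied only when $w_j\ge2$, hence at most $L$ times. Rule (c) more than doubles $|\det B_j|$, which starts at $\varrho^d$ and is at most $2^d$ by Hadamard's inequality. So it is applied at most $L$ times. Altogether, rules (b)--(d) are applied at most $J(2L+1)=I-1$ times. Rule (a) must therefore be applied, and the output satisfies $F(x)\le\tau+\varepsilon$.

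It remains to choose $\tau$. Start from $[\tau_-,\tau_+]=[F(0)-K,F(0)]$, which contains $F_{\min}$, and perform $n:=\lceil\log_2(2K/\varepsilon)\rceil$ bisection steps. At each step, run the algorithm $n$ times with accuracy $\varepsilon/2$ and with the midpoint as target. Move $\tau_+$ to the midpoint if some run succeeds, and move $\tau_-$ there otherwise. We always know a point with $F\le\tau_++\varepsilon/2$. With probability at least $1-n10^{-n}\ge9/10$, we always have $\tau_-\le F_{\min}$. At the end $\tau_+-\tau_-\le\varepsilon/2$, so the known point solves \eqref{eq:problem}.

\emph{Lower bound.} Let $\gamma:=1/(dK^2)$ and $s:=\sqrt{1+2/d}/K$. If $s\ge1$, then $K^{d-1}\le e$ and there is nothing to prove. Otherwise, for a unit vector $u$, define
\[
g_u(x):=\sqrt{\|x\|^2-\langle x,u\rangle^2+\gamma^2(1-\langle x,u\rangle)^2},\qquad
F_\circ(x):=\sqrt{(1+\gamma)(\|x\|^2+\gamma^2)} .
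\]
The function $g_u$ is convex, $1$-Lipschitz, and vanishes at $u$. Write $\langle x,u\rangle=c\|x\|$, with $c=0$ if $x=0$. Expanding the square and using $2\gamma^2\|x\|\le\gamma(\|x\|^2+\gamma^2)$, we get
\[
(1-c^2-\gamma)(\|x\|^2+\gamma^2)\le g_u(x)^2\le F_\circ(x)^2 .
\]
So $F_u:=\min\{F_\circ,Kg_u\}$ satisfies Assumption \ref{ass:convex} with $F_{\min}=0$. If $1-c^2>s^2$, then $K^2(1-c^2-\gamma)>1+1/d\ge1+\gamma$. In that case $Kg_u(x)>F_\circ(x)$, so $F_u=F_\circ$ near $x$. For fixed $x$ and uniform $u$, Fact \ref{f:cap} shows that this fails with probability at most $s^{d-1}\le eK^{1-d}$.

Moreover $F_\circ>\gamma\ge\varepsilon$ everywhere. Running the algorithm on $F_\circ$, as in the proof of Theorem \ref{th:radial}, bounds its average success probability by $(N+1)eK^{1-d}$. Since $2e<6$, the result follows.
\end{proof}

\section{Computations for the examples}\label{app:examples}
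Fix $\rho$ and let $\phi(t):=\sqrt{t^2-\rho^2}$. Its slope is at least $1$ and tends to $1$ at infinity. We have $2\rho\beta(\rho)=\inf_{s\ge\rho}(\phi(\psi(s))-\phi(s))$.

\emph{Class 1.} Here $\psi=\beta=+\infty$, so $\Lambda=R/r$.

\emph{Class 2.} Here $\psi(s)=Ks$. With $\alpha=\phi(s)$, the Cauchy--Schwarz inequality gives
\[
\phi(Ks)=\sqrt{K^2\alpha^2+(K^2-1)\rho^2}\ge\frac1K\,K\alpha+\sqrt{1-K^{-2}}\,\sqrt{K^2-1}\,\rho=\alpha+(K-K^{-1})\rho ,
\]
with equality at $\alpha=\rho/K$. So $\beta=(K-K^{-1})/2$ and $\sqrt{1+\beta^2}=(K+K^{-1})/2$.

\emph{Class 3.} Here $\psi(s)=s+\Delta$ and $r=\varepsilon$. The slope of $\phi$ gives $\beta(\rho)=\Delta/(2\rho)$. The supremum in \eqref{eq:Lambda} is approached as $\rho\downarrow r$.

\emph{Class 4.} Here $r=\varepsilon/D$. We have $\psi(s)=\sqrt{Ds}$ for $s<\mu/D$, and $\psi(s)=+\infty$ otherwise. For $\rho<\mu/D$,
\[
\min\{\sqrt{D\rho}-\rho,\ \sqrt\mu-\mu/D\}\le2\rho\beta(\rho)\le\sqrt{D\rho}.
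\]
The upper bound comes from $s=\rho$. The lower bound comes from the slope of $\phi$ and the concavity of $\sqrt{Ds}-s$. Radii $\rho\ge\mu/D$ contribute at most $RD/\mu$ to \eqref{eq:Lambda}. Hence $\Lambda\sim\frac12\sqrt{D/r}=D/(2\sqrt\varepsilon)$ as $\varepsilon\to0$.

\emph{Class 5.} Here $\psi(s)^2\le s^2+\Delta$. Letting $s\to\infty$ gives $\beta=0$, so $\Lambda=1$.

\paragraph{Proof of Corollary \ref{cor:quad}.}
\begin{proof}
This is class 2 with $K=\sqrt\kappa$ and $r=\sqrt{\varepsilon/(\kappa a)}$. Since $R/r>K\ge(K+K^{-1})/2$, the value of $\Lambda$ follows. The threshold follows from Theorem \ref{th:radial} and the identity $\Lambda^2=1+(\kappa-1)^2/(4\kappa)$.
\end{proof}

\end{document}
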